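# The Cost of Ordered Components in Trimmed Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trimmed principal component analysis (PCA) finds, for one dimension $d$ at a time, the affine subspace that best fits a proportion $1-\alpha$ of a distribution on $\mathbb R^p$. Many other robust versions of PCA return an ordered list of components, and hence a chain of nested subspaces. We ask how much such a method must trim if its fit is to stay within a constant factor of the trimmed optimum, in every dimension and at every absolutely continuous distribution.

For $\alpha<2/(p+3)$, the trimming level $\min\{d+1,p-d\}\,\alpha$ in dimension $d$ is proven to be necessary and sufficient. The lower bound comes from normal mixtures with good leverage points. If each subspace may have $s$ additional dimensions and $\alpha$ is small, it suffices to multiply $\alpha$ by any factors above $1+d/(s+1)$. For large $p$ and small $\alpha$, none of these thresholds can be lowered while the others are kept. For the eigenvectors of an affine equivariant scatter matrix the factor must be at least $p/(s+1)$, even for a single $d$. A multivariate $t$ M-functional comes arbitrarily close to this bound when $\alpha<(s+1)/(p+1)$.

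*Keywords:* Affine equivariance, Lower bounds, M-estimators, Nested subspaces, Principal components, Robustness, Trimming

*MSC:* 62F35, 62H25

## 1. Introduction

Classical Principal Component Analysis (PCA) solves many approximation problems at once. A single matrix supplies an ordered basis, and for every $d$ the first $d$ vectors span the best fitting subspace of that dimension. This holds at any distribution with second moments. It allows the analyst to compute the components first and decide later how many to keep.

Robust proposals have retained different parts of this property. Methods based on a robust scatter matrix (Campbell, 1980; Croux and Haesbroeck, 2000) or on projection pursuit (Li and Chen, 1985) keep the ordered basis. The trimmed principal component subspace of Maronna (2005) keeps the optimal fit: it minimizes the squared distances of the best proportion $1-\alpha$ of the data, separately for each $d$. Croux, García-Escudero, Gordaliza, Ruwet and San Martín (2017) proved that this subspace exists at every distribution. In their conclusions they leave open whether the eigenvectors of a robust covariance matrix have any optimality property outside elliptical models.

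In this paper we determine how far the two parts can be combined. A method with ordered components is allowed to lose a constant factor in fit, to be judged at a trimming level $\beta$ larger than $\alpha$, and to use $d+s$ components where the optimum uses $d$. The constant must not depend on the distribution. For small $\alpha$, the critical values of $\beta/\alpha$ are as follows.

| Subspaces | Critical value of $\beta/\alpha$ | Sense in which it is sharp |
|---|---|---|
| Nested, $s=0$ | $\min\{d+1,\,p-d\}$ | necessary and sufficient (Corollary 1) |
| Nested, any $s$ | $1+d/(s+1)$ | larger values suffice; for large $p$, cannot be lowered at one $d$ if kept at the others (Theorems 3 and 4) |
| From an affine equivariant scatter matrix | $p/(s+1)$ | larger values suffice; smaller values fail at each $d$ (Theorems 5 and 6) |

Below these thresholds the loss of fit is unbounded. For instance, when $\alpha=0.1$ and $p\ge19$, no ordered list of components stays within a constant factor of trimmed PCA in all dimensions, even if it may discard $99\%$ of the distribution.

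The lack of nestedness of robust subspace estimators is listed as an open issue by Lerman and Maunu (2018). Szwagier and Pennec (2025) enforce nestedness by changing the objective function, and Fries et al. (2026) order the basis of a worst-case PCA subspace after fitting it. Comparing one nested solution with all the separate optima is familiar from clustering (Mettu and Plaxton, 2003). For a single $d$, Bhaskara and Kumar (2018) and Deshpande and Pratap (2020) approximate the trimmed optimum with subspaces of larger dimension; there the obstacle is computing time. Hardt and Moitra (2013) and Zhang (2016) show that scatter matrices of Tyler's type recover a subspace containing enough of the observations exactly, under general position assumptions. We know of no earlier bound on the trimming that nestedness requires. Our lower bounds involve no computational restriction.

Section 2 fixes the notation. Section 3 contains the basic counterexample, and Section 4 gives a matching construction. Additional dimensions are treated in Section 5, and affine equivariant scatter matrices in Section 6. Section 7 concludes. The proofs are collected in the Appendix.

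## 2. Notation and preliminary results

Let $P$ be a probability measure on $\mathbb R^p$, and let $e_1,\dots,e_p$ be the canonical basis. For an affine subspace $h$, write $\mathrm{Pr}_h$ for the orthogonal projection on $h$ and $\rho(x,h)=\|x-\mathrm{Pr}_h(x)\|$. A vector is *normal* to $h$ if it is orthogonal to the direction space of $h$. Any linear subspace of dimension greater than $\dim h$ contains a unit vector normal to $h$. If $h\subset \tilde h$, every normal to $\tilde h$ is normal to $h$. A *chain* is an increasing sequence of affine subspaces.

Let $\mathcal T_\beta$ be the set of measurable $\tau:\mathbb R^p\to[0,1]$ with $\int\tau\,dP\ge1-\beta$. For $0<\alpha<1$ and $1\le d<p$, put
$$
W_\beta(h)=\inf_{\tau\in\mathcal T_\beta}\int\tau(x)\rho(x,h)^2\,dP(x),\qquad W_{d,\alpha}=\inf_{\dim h=d}W_\alpha(h).
$$
Thus $W_{d,\alpha}$ is $1-\alpha$ times the optimal trimmed variation of Croux et al. (2017). By their existence theorem, for every $P$ it is attained by some subspace $g_d$ and some $\tau_d\in\mathcal T_\alpha$. It is nonincreasing in $d$, and positive when $P$ is absolutely continuous. Note also that $\min(\tau,\tilde\tau)\in\mathcal T_{\beta+\tilde\beta}$ whenever $\tau\in\mathcal T_\beta$ and $\tilde\tau\in\mathcal T_{\tilde\beta}$.

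Throughout, $s\ge0$ is the number of additional dimensions and $m=s+1$.

PROBLEM STATEMENT: Fix $p$, $\alpha$, $s$ and a nonempty set $\mathcal D\subset\{1,\dots,p-m\}$. Call a family of levels $(\beta_d)_{d\in\mathcal D}$ in $[0,1)$ *attainable* if there is a $C<\infty$ such that every absolutely continuous $P$ admits a chain $(h_d)_{d\in\mathcal D}$ with $\dim h_d=d+s$ and
$$
W_{\beta_d}(h_d)\le C\,W_{d,\alpha}\qquad\text{for all }d\in\mathcal D. \tag{1}
$$
Which families are attainable?

All our counterexamples are normal mixtures. They are handled by the following lemma.

**Lemma 1.** *Let $P=\sum_i\pi_iN(0,\Sigma_i)$ be a finite mixture with positive definite $\Sigma_i$. Let $I$ be a set of indices and $b=\sum_{i\in I}\pi_i$.*

(a) *Suppose that $b>\beta$, and that for each $i\in I$ there is a unit vector $u_i$ normal to $h$ with $u_i'\Sigma_iu_i\ge\sigma^2>0$. Then $W_\beta(h)\ge(b-\beta)^3\sigma^2/8$.*

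(b) *Suppose that $b\ge1-\alpha$, and that $R$ is an idempotent matrix whose kernel has dimension $d$. Then $W_{d,\alpha}\le\max_{i\in I}\operatorname{tr}(R\Sigma_iR')$.*

All our chains are built from the largest subspace downwards, in the spirit of the backwards PCA of Damon and Marron (2014).

**Lemma 2.** *Let $f_1,\dots,f_n$ be affine subspaces of increasing dimensions. There is a chain $h_1\subset\dots\subset h_n$ with $\dim h_j=\dim f_j$ and*
$$
\rho(x,h_j)^2\le\sum_{i\ge j}\rho(x,f_i)^2\qquad\text{for all }x\text{ and }j.
$$

## 3. Lower bound

The mechanism can be seen in $\mathbb R^3$. Let the bulk of the distribution have standard deviations $1,t,t^2$ along the axes, with $t$ small. Add two groups of mass $\alpha$, the first stretched along $e_2$ and the second along $t^{-1}e_1+e_3$.

A line can tilt by an angle $t$ and fit the second group as good leverage points, because its residuals are of order $t$ anyway. It then trims only the first group. A nearly optimal plane has residuals of order $t^2$ and cannot afford this tilt, so it trims the second group. A line which lies in that plane and fits the bulk therefore misses both groups.

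To repeat this at $J$ scales, take $J\geq1$ and dimensions satisfying
$$
d_1\ge\max\{1,(J-1)m\},\qquad d_{j+1}-d_j\ge m\quad(1\le j\le J),\qquad d_{J+1}=p. \tag{2}
$$
For $0<t<1$, let $\Gamma$ be diagonal, with entries $1$ in the first $d_1$ positions and $t^{2j}$ in positions $d_j+1,\dots,d_{j+1}$. Define the $p\times m$ matrices
$$
A_j=(e_{d_j+1},\dots,e_{d_j+m}),\qquad B_1=0,\qquad B_j=(e_{(j-2)m+1},\dots,e_{(j-1)m})\quad(2\le j\le J).
$$
With $\Pi_j$ the orthogonal projection on the last $p-d_j$ coordinates, put
$$
U_j=A_j+t^{1-j}B_j,\qquad R_j=\Pi_j-\sum_{i=j+1}^J t^{i-1}A_iB_i'. \tag{3}
$$

**Lemma 3.** *For $1\le j\le J$:*

(a) *$R_j$ is idempotent, its kernel has dimension $d_j$, $R_jU_i=0$ for $i\ne j$, and $\operatorname{tr}(R_j\Gamma R_j')\le p\,t^{2j}$.*

(b) *If $u$ is supported on the first $d_j+m$ coordinates and $u'\Gamma u<t^{2j-2}\|u\|^2/16$, then $\|U_j'u\|\ge\|u\|/2$.*

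Part (a) provides a subspace of dimension $d_j$ that fits the bulk and every group but the $j$th. Part (b) forces any subspace of dimension $d_j+s$ that fits the bulk comparably well to miss the $j$th group. In a chain, the smallest subspace inherits all these failures.

**Theorem 1 (Lower bound).** *Assume (2), $0\le\beta\le\bar\beta<1$ and $\beta<J\alpha$. Let $a=\min\{\alpha,1/J\}$ and*
$$
P_t=(1-Ja)N(0,\Gamma)+a\sum_{j=1}^JN(0,\Gamma+U_jU_j').
$$
*At $P_t$, every chain $h_1\subset\dots\subset h_J$ with $\dim h_j\le d_j+s$ satisfies*
$$
\max\left\{\frac{W_\beta(h_1)}{W_{d_1,\alpha}},\frac{W_{\bar\beta}(h_2)}{W_{d_2,\alpha}},\dots,\frac{W_{\bar\beta}(h_J)}{W_{d_J,\alpha}}\right\}\ge\frac{\min\{(1-\bar\beta)^3/4,\ (Ja-\beta)^3\}}{32\,p\,t^2}.
$$

The right-hand side tends to infinity as $t\to0$. No equivariance is assumed, and the chain may be chosen with full knowledge of $P_t$. The level $\bar\beta$ granted to the larger subspaces may be arbitrarily close to one.

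## 4. Attainability

In this section $s=0$. For $d\in\mathcal D$, let $n_d=\#\{k\in\mathcal D:k\ge d\}$.

Apply Lemma 2 to the trimmed principal component subspaces. In dimension $d$, the resulting chain fits well the points retained by all the $g_k$ with $k\ge d$. It turns out that $d+1$ of these trimmings always control the rest, however many there are. The proof selects them through a basis of maximal volume, as in Auerbach's lemma and in Awerbuch and Kleinberg (2008).

**Theorem 2 (Attainability).** *For every probability measure $P$ on $\mathbb R^p$ there is a chain $(h_d)_{d\in\mathcal D}$, with $\dim h_d=d$, such that for every $d\in\mathcal D$:*

(a) $W_{n_d\alpha}(h_d)\le n_dW_{d,\alpha}$;

(b) *if $(d+2)\alpha<1$, then*
$$
W_{(d+1)\alpha}(h_d)\le\frac{16\,n_d(d+1)^2}{1-(d+2)\alpha}\,W_{d,\alpha}.
$$

The theorem needs neither moments nor a density, so it applies to samples. Together with Theorem 1 it solves the problem of Section 2 for $s=0$ and small $\alpha$.

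**Corollary 1.** *Let $s=0$ and $L_d=\min\{d+1,n_d\}$. Every attainable family satisfies $\beta_d\ge L_d\alpha$ for all $d\in\mathcal D$. If $(L_d+1)\alpha<1$ for all $d\in\mathcal D$, this condition is also sufficient.*

For $\mathcal D=\{1,\dots,p-1\}$ we have $L_d=\min\{d+1,p-d\}$, and the hypothesis holds when $\alpha<2/(p+3)$. If instead $\lfloor(p+1)/2\rfloor\alpha\ge1$, no family is attainable. This gives the numerical example in the Introduction.

The distributions $P_t$ have widely separated scales. The next result shows that this is unavoidable, and gives the exact rate at which the loss can grow with the separation.

**Corollary 2.** *Let $s=0$, let $L\ge1$ be an integer with $L\alpha<1$, and write $\kappa=W_{\min\mathcal D,\alpha}/W_{\max\mathcal D,\alpha}$. Every absolutely continuous $P$ admits a chain with*
$$
W_{L\alpha}(h_d)\le L\,\kappa^{1/L}\,W_{d,\alpha}\qquad\text{for all }d\in\mathcal D.
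$$
*If $\#\mathcal D=L+1$ and $\min\mathcal D\ge L$, the factor $L\kappa^{1/L}$ cannot be replaced by any function of $\kappa$ that is $o(\kappa^{1/L})$ as $\kappa\to\infty$.*

## 5. Additional dimensions

### 5.1. Upper bound

To make use of additional dimensions, we replace the subspaces $g_d$ by principal subspaces of weighted covariance matrices. Let $w\ge0$ satisfy $0<\int w(1+\|x\|^2)\,dP<\infty$, and put
$$
\omega=\int w\,dP,\qquad \mu=\frac1\omega\int wx\,dP,\qquad M=\int w\,(x-\mu)(x-\mu)'\,dP.
$$
Given a ridge parameter $r\ge0$ with $rI+M$ invertible, define
$$
\ell(x)=\frac1\omega+(x-\mu)'(rI+M)^{-1}(x-\mu)=\sup_\phi\frac{\phi(x)^2}{r\|\nabla\phi\|^2+\int w\phi^2dP}. \tag{4}
$$
The supremum is over nonzero real affine functions. The equality follows from the Cauchy–Schwarz inequality, since for $\phi(x)=c+u'(x-\mu)$ the denominator is $\omega c^2+u'(rI+M)u$. For $0<a<1$ we consider the equation
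$$
w(x)=\frac1{1+a\,\ell(x)}. \tag{5}
$$

For $r=0$ this is the equation of the $t$ M-functional of Kent and Tyler (1991). Regularized M-estimators of scatter are studied by Ollila and Tyler (2014). The ideas of bounding leverages, and of tying a ridge parameter to the optimal residual, appear in Dunagan and Vempala (2004) and in Cohen, Musco and Musco (2017), respectively.

**Lemma 4.** *Let $P$ be absolutely continuous, $1\le d\le p-m$, $0<\delta<1/2$ and $a=\alpha/(m-2\delta)<1$. Let $w$ solve (5) with $0\le r\le W_{d,\alpha}/\delta$. Put $q=\operatorname{tr}M(rI+M)^{-1}$, and let $f$ be the affine subspace through $\mu$ spanned by $d+s$ leading eigenvectors of $M$. Then:*

(a) *$\omega=1-a(1+q)$ and $P(w<\delta\omega/2)\le(1+\delta)aq$;*

(b) *$\int w(x)\rho(x,f)^2dP(x)\le mW_{d,\alpha}/\delta^2$;*

(c) *if $r=W_{d,\alpha}/\delta$, then $q\le d+m$.*

Each dimension has its own ridge parameter, and so its own weights. These can be chosen in a monotone way, which prevents the trimmed mass from accumulating along the chain.

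**Lemma 5.** *Let $0<a<1$ and $r_1\ge\dots\ge r_D>0$. For every $P$ there are solutions $w_1,\dots,w_D$ of (5), with these ridge parameters, such that $w_1/r_1\le\dots\le w_D/r_D$.*

**Theorem 3.** *Let $1\le D\le p-m$, $0<\delta<1/2$ and $a=\alpha/(m-2\delta)$. Assume $\theta=1-a(D+m+1)>0$. Every absolutely continuous $P$ admits a chain $h_1\subset\dots\subset h_D$, with $\dim h_d=d+s$, such that*
$$
W_{\beta_d}(h_d)\le\frac{2Dm}{\delta^3\theta}\,W_{d,\alpha},\qquad\text{where }\ \beta_d=\frac{(1+\delta)(d+m)}{m-2\delta}\,\alpha,\quad 1\le d\le D.
$$

Hence, if $\alpha<m/(D+m+1)$, every family with $(1+d/m)\alpha<\beta_d<1$ for $1\le d\le D$ is attainable. The constant does not depend on $p$.

### 5.2. Optimality

Let $p$ be large. Theorem 1, with $d_j=d+(j-1)m$, shows that the factor $1+\lfloor d/m\rfloor$ is necessary. This matches Theorem 3 only when $m$ divides $d$.

The fractional part is needed for a different reason. A chain that saves it in dimension $d$ must fit a light group of outliers. That group then occupies some of the additional dimensions of every larger subspace, and a later subspace has to trim more.

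**Theorem 4.** *Let $s\ge0$, $d\ge1$ and $0\le L<1+d/m$. There are integers $D\ge k>d$ and numbers $\bar L>1+k/m$ and $\alpha_0>0$ with the following property. If $p\ge D+m$, $\alpha\le\alpha_0$ and $\mathcal D=\{1,\dots,D\}$, then no family with $\beta_d\le L\alpha$ and $\beta_k\le\bar L\alpha$ is attainable.*

## 6. Affine equivariant scatter matrices

The direction spaces of any chain are spanned by the leading eigenvectors of some positive definite matrix. The previous sections therefore describe what an arbitrary scatter matrix can achieve.

The usual robust scatter functionals are also affine equivariant: $S(AX+b)=AS(X)A'$ for nonsingular $A$. This raises the cost. The proof uses contamination in one coordinate at a time, which is known to be troublesome for affine equivariant methods (Alqallaf et al., 2009).

**Theorem 5.** *Let $S$ be an affine equivariant scatter functional that is defined and positive definite at all finite mixtures of nonsingular normal distributions. Let $1\le d\le p-m$ and $0\le\beta<\min\{1,p\alpha/m\}$. For every $C<\infty$ there is such a mixture at which the span of the $d+s$ leading eigenvectors of $S$ is unique, and every translate $h$ of it satisfies $W_\beta(h)>C\,W_{d,\alpha}$.*

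A classical estimator approaches this bound. For $\nu>1$ and absolutely continuous $P$, there is a unique pair $(\mu_\nu,S_\nu)$, with $S_\nu$ positive definite, such that
$$
\int u_\nu\,dP=1,\qquad \mu_\nu=\int u_\nu\, x\,dP,\qquad S_\nu=\int u_\nu\,(x-\mu_\nu)(x-\mu_\nu)'dP, \tag{6}
$$
where $u_\nu(x)=(\nu+p)/\{\nu+(x-\mu_\nu)'S_\nu^{-1}(x-\mu_\nu)\}$. This is the affine equivariant $t_\nu$ functional; see Kent and Tyler (1991) for samples, and Dudley, Sidenko and Wang (2009, Theorem 6) for general distributions.

**Theorem 6.** *Let $0<\delta<1/2$ and $a=\alpha/(m-2\delta)$. Assume $\theta=1-a(p+1)>0$ and put $\nu=1/a-p$. Let $P$ be absolutely continuous, and let $h_d$ pass through $\mu_\nu$ and be spanned by $d+s$ leading eigenvectors of $S_\nu$. Then, for all $1\le d\le p-m$,*
$$
W_\beta(h_d)\le\frac{2m}{\delta^3\theta}\,W_{d,\alpha},\qquad\text{where }\ \beta=\frac{(1+\delta)\,p}{m-2\delta}\,\alpha .
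$$

When $\alpha<m/(p+1)$, every level above $p\alpha/m$ is thus reached by a $t$ functional. By Theorem 5, no affine equivariant scatter functional reaches a level below it, whatever its breakdown point.

## 7. Conclusions

The optimality of trimmed PCA at every distribution cannot be combined with an ordering of the components, even up to a constant factor, unless more is trimmed. For small $\alpha$ the level in dimension $d$ must be multiplied by exactly $\min\{d+1,p-d\}$. The obstruction comes from good leverage points, which a subspace of low dimension can fit at little cost and one of higher dimension cannot.

The question raised by Croux et al. (2017) has a quantitative answer. The eigenvectors of a robust covariance matrix can have an optimality property at all absolutely continuous distributions. Under affine equivariance, and with no additional dimensions, it costs a factor $p$ in the trimming level, and the $t$ functionals come arbitrarily close to this factor when $\alpha<1/(p+1)$.

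These results concern the worst case over distributions, and do not rank the methods at elliptical models. It is the trimming levels that are sharp. We have not determined the best constants $C$ in (1), nor the exact levels when $s>0$ and $d$ is comparable to $p$.

## Appendix A. Proofs

**Proof of Lemma 1:** (a) For $i\in I$ we have $\rho(x,h)\ge|u_i'x-c_i|$ for some constant $c_i$. Under the $i$th component the density of $u_i'x$ is at most $1/(2\sigma)$, so the set $\{\rho(\cdot,h)\le z\}$ has probability at most $z/\sigma$. With $z=\sigma(b-\beta)/2$ we obtain
$$
P(\rho(\cdot,h)>z)\ge b-z/\sigma=\beta+(b-\beta)/2.
$$
Every $\tau\in\mathcal T_\beta$ retains mass at least $(b-\beta)/2$ of this set. Hence $W_\beta(h)\ge z^2(b-\beta)/2$.

(b) Let $\tau$ be the density of $\sum_{i\in I}\pi_iN(0,\Sigma_i)$ with respect to $P$. Then $\tau\in\mathcal T_\alpha$. Since $x-Rx\in\ker R$, we have $\rho(x,\ker R)\le\|Rx\|$, and it remains to integrate. □

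**Proof of Lemma 2:** Put $h_n=f_n$. Given $h_{j+1}$, write $\Pi=\mathrm{Pr}_{h_{j+1}}$, and let $h_j\subset h_{j+1}$ be an affine subspace of dimension $\dim f_j$ containing $\Pi(f_j)$. For $y=\mathrm{Pr}_{f_j}(x)$,
$$
\rho(x,h_j)^2\le\|x-\Pi(y)\|^2=\|x-\Pi(x)\|^2+\|\Pi(x)-\Pi(y)\|^2\le\rho(x,h_{j+1})^2+\rho(x,f_j)^2 .
$$
The result follows by downward induction. □

**Proof of Lemma 3:** (a) The range of $R_j$ is contained in that of $\Pi_j$, and $R_j\Pi_j=\Pi_j$ because $B_i'\Pi_j=0$. So $R_j$ is idempotent of rank $p-d_j$.

The matrices $A_1,\dots,A_J,B_2,\dots,B_J$ involve disjoint sets of coordinates. If $i<j$, both terms of $R_j$ in (3) annihilate $U_i$. If $i>j$, then $R_jU_i=A_i-t^{i-1}t^{1-i}A_i=0$. Finally,
$$
\operatorname{tr}(R_j\Gamma R_j')=\operatorname{tr}(\Pi_j\Gamma)+m\sum_{i>j}t^{2i-2}\le\{p-d_j+(J-1)m\}\,t^{2j}\le p\,t^{2j}.
$$

(b) Assume $\|u\|=1$. The first $d_j$ diagonal entries of $\Gamma$ are at least $t^{2j-2}$, so the first $d_j$ coordinates of $u$ have norm at most $1/4$. Hence $\|A_j'u\|\ge3/4$. Also $\|B_j'u\|^2\le u'\Gamma u$, which gives $t^{1-j}\|B_j'u\|\le1/4$. Therefore $\|U_j'u\|\ge1/2$. □

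**Proof of Theorem 1:** We first note that
$$
(1-\alpha)^3t^{2j}/8\le W_{d_j,\alpha}\le p\,t^{2j}. \tag{A.1}
$$
The upper bound follows from Lemmas 1(b) and 3(a), omitting the $j$th group. For the lower bound, any subspace of dimension $d_j$ has a unit normal $u$ supported on the first $d_j+1$ coordinates. Then $u'\Gamma u\ge t^{2j}$, and Lemma 1(a) applies with $b=1$.

Since $\dim h_j<d_j+m$, there is a unit vector $u_j$ normal to $h_j$ and supported on the first $d_j+m$ coordinates. We distinguish two cases.

*1. For some $j$, $u_j'\Gamma u_j\ge t^{2j-2}/16$.* Lemma 1(a) with $b=1$ gives $W_{\bar\beta}(h_j)\ge(1-\bar\beta)^3t^{2j-2}/128$. The claim follows from (A.1), using $W_\beta\ge W_{\bar\beta}$ if $j=1$.

*2. For all $j$, $u_j'\Gamma u_j<t^{2j-2}/16$.* By Lemma 3(b), $u_j'(\Gamma+U_jU_j')u_j\ge1/4$ for every $j$. All the $u_j$ are normal to $h_1$. Lemma 1(a) with $b=Ja>\beta$ gives $W_\beta(h_1)\ge(Ja-\beta)^3/32$, while $W_{d_1,\alpha}\le pt^2$. □

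**Proof of Theorem 2:** Apply Lemma 2 to $(g_k)_{k\in\mathcal D}$. Fix $d\in\mathcal D$, and write $W=W_{d,\alpha}$ and $\rho_k=\rho(\cdot,g_k)$. All indices $k$ below belong to $\mathcal D$. We have
$$
\rho(x,h_d)^2\le\sum_{k\ge d}\rho_k(x)^2,\qquad \int\tau_k\rho_k^2\,dP\le W\quad(k\ge d). \tag{A.2}
$$
Part (a) follows on using the trimming function $\min_{k\ge d}\tau_k$. For (b) we may assume $n_d>1$. The proof has two steps.

*1. Choice of the trimming function.* Let $E$ be the direction space of $g_d$. Let $K\subset E$ be the compact set of vectors $\mathrm{Pr}_E(u)$, where $\|u\|\le1$ and $u$ is normal to some $g_k$ with $k>d$. Let $n\le d$ be the dimension of the span of $K$. Choose $v_1,\dots,v_n\in K$ spanning a parallelotope of maximal volume. By Cramer's rule, every element of $K$ is a combination of the $v_i$ with coefficients in $[-1,1]$.

Write $v_i=\mathrm{Pr}_E(u_i)$, with $\|u_i\|\le1$ and $u_i$ normal to $g_{k_i}$. Denoting by $N_k$ the orthogonal projection on the space of normals to $g_k$, we get
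$$
\|N_kz\|\le\sum_{i=1}^n|u_i'z|\qquad(z\in E,\ k>d). \tag{A.3}
$$
Put $\tau=\min(\tau_d,\tau_{k_1},\dots,\tau_{k_n})\in\mathcal T_{(d+1)\alpha}$ and $F=(d+1)\rho_d+\sum_i\rho_{k_i}$. By (A.2), the norm of $F$ in $L^2(\tau\,dP)$ is at most $(2d+1)\sqrt W$.

*2. Control of the remaining subspaces.* Fix $k>d$. For $x,y\in\mathbb R^p$ write $x-y=z+N_d(x-y)$, with $z\in E$. Then $\|N_d(x-y)\|\le\rho_d(x)+\rho_d(y)$, and so
$$
|u_i'z|\le\rho_{k_i}(x)+\rho_{k_i}(y)+\rho_d(x)+\rho_d(y).
$$
With (A.3), this gives
$$
\rho_k(x)\le\rho_k(y)+\|N_kz\|+\|N_d(x-y)\|\le F(x)+F(y)+\rho_k(y). \tag{A.4}
$$
The measure $\min(\tau,\tau_k)\,dP$ has mass at least $\theta=1-(d+2)\alpha$. The $L^2$ norm of $F+\rho_k$ with respect to it is at most $(2d+2)\sqrt W$. Hence some point $y$ satisfies $F(y)+\rho_k(y)\le(2d+2)\sqrt{W/\theta}$. Using this point in (A.4),
$$
\int\tau\rho_k^2\,dP\le16(d+1)^2W/\theta .
$$
The same bound holds for $k=d$. Summing over $k\ge d$ and using (A.2) proves (b). □

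**Proof of Corollary 1:** Sufficiency follows from Theorem 2. Suppose that $\beta_d<L_d\alpha$ for some $d$. Let $J=L_d$, and let $d_1=d<d_2<\dots<d_J$ be elements of $\mathcal D$. Then (2) holds with $m=1$. Theorem 1, with $\beta=\beta_d$ and $\bar\beta=\max_k\beta_k$, shows that no finite $C$ works in (1). □

**Proof of Corollary 2:** Cover $[W_{\max\mathcal D,\alpha},W_{\min\mathcal D,\alpha}]$ by $L$ intervals whose endpoints have ratio $\kappa^{1/L}$. Assign each $d\in\mathcal D$ to one interval containing $W_{d,\alpha}$. Apply Theorem 2(a) to the set formed by the smallest dimension of each nonempty class, and complete the chain arbitrarily. If $k$ is the smallest dimension in the class of $d$, then
$$
W_{L\alpha}(h_d)\le W_{L\alpha}(h_k)\le LW_{k,\alpha}\le L\kappa^{1/L}W_{d,\alpha}.
$$
For the last assertion, use Theorem 1 with $J=L+1$ and $\beta=\bar\beta=L\alpha$. By (A.1), $\kappa$ is of exact order $t^{-2L}$, and every chain loses a factor of order at least $t^{-2}$. □

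**Proof of Lemma 4:** (a) Write $\ell=1/\omega+\Delta$, so that $\int w\Delta\,dP=q$. Integrating $1-w=aw\ell$ gives $1-\omega=a(1+q)$. Thus $w=1/(c+a\Delta)$, with
$$
c=1+a/\omega=(1-aq)/\omega\le1/\omega .
$$
On the set $\{a\Delta>c/\delta\}$ we have $aw\Delta>1/(1+\delta)$, so this set has probability at most $(1+\delta)aq$. Outside it, $w\ge\delta/\{c(1+\delta)\}\ge\delta\omega/2$.

(b) and (c). Put $r_d=W_{d,\alpha}/\delta$. Let the columns of $V$ be an orthonormal basis of the normals to $g_d$. Take $x_0\in g_d$, and put $y(x)=V'(x-x_0)$ and $G=\int wyy'dP$. Then $\|y(x)\|=\rho(x,g_d)$. Restricting the supremum in (4) to the functions $z'y(\cdot)$ and using $r\le r_d$, we find
$$
y(x)'(r_dI+G)^{-1}y(x)\le\min\{\ell(x),\ \rho(x,g_d)^2/r_d\}.
$$
By (5), $w\le1$ and $w\ell\le1/a$. Therefore
$$
\operatorname{tr}G(r_dI+G)^{-1}\le\frac1{r_d}\int\tau_d\,\rho(x,g_d)^2dP+\frac1a\int(1-\tau_d)\,dP\le\delta+\frac\alpha a=m-\delta .
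$$
Let $\xi_1\ge\dots\ge\xi_p$ be the eigenvalues of $M/r_d$. The matrix $G-V'MV$ is positive semidefinite. By interlacing, the $i$th largest eigenvalue of $G/r_d$ is therefore at least $\xi_{d+i}$. Hence
$$
\sum_{j>d}\frac{\xi_j}{1+\xi_j}\le m-\delta, \tag{A.5}
$$
which implies (c).

Let $\xi=\xi_{d+m}$. The first $m$ terms of (A.5) are at least $\xi/(1+\xi)$, so $1+\xi\le m/\delta$. Using (A.5) once more,
$$
\sum_{j\ge d+m}\xi_j\le(1+\xi)\Big\{m-\delta-(m-1)\frac{\xi}{1+\xi}\Big\}=m-\delta+(1-\delta)\xi\le\frac m\delta .
$$
The integral in (b) equals $r_d\sum_{j\ge d+m}\xi_j$, and (b) follows. □

**Proof of Lemma 5:** In terms of $v=w/r$, equation (5) reads $v=T_rv$, where
$$
T_rv=\frac1{r+a\Lambda_v},\qquad \Lambda_v(x)=\sup_\phi\frac{\phi(x)^2}{\|\nabla\phi\|^2+\int v\phi^2dP}.
$$
The function $T_rv$ is nondecreasing in $v$ and nonincreasing in $r$.

Let $\psi(x)=1+\|x\|^2$ and $\bar v=1/(r_D+a\psi/K)$. By dominated convergence, $K^{-1}\int\bar v\psi\,dP\to0$ as $K\to\infty$. Fix $K$ with $1+\int\bar v\psi\,dP\le K$. Since $\phi^2\le\psi\,\{\phi(0)^2+\|\nabla\phi\|^2\}$, the denominator in $\Lambda_{\bar v}$ is at most $K\{\phi(0)^2+\|\nabla\phi\|^2\}$. Thus $\Lambda_{\bar v}\ge\psi/K$, and $T_{r_k}\bar v\le\bar v$ for every $k$.

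Next take a ball $O$ with $P(O)>a$, and let $v_0=\varepsilon I_O$. By (4), $\Lambda_{v_0}\le1/\{\varepsilon P(O)\}+\operatorname{diam}(O)^2$ on $O$. For small $\varepsilon>0$ it follows that $v_0\le\bar v$ and $T_{r_k}v_0\ge v_0$ for every $k$.

Consequently the iterates $T_{r_k}^nv_0$ are nondecreasing in both $n$ and $k$, and are bounded by $\bar v$. Their limits $v_k$ satisfy $v_1\le\dots\le v_D$. The weighted moments of order at most two converge by dominated convergence, so (4) gives $v_k=T_{r_k}v_k$. Take $w_k=r_kv_k$. □

**Proof of Theorem 3:** Apply Lemma 5 with $r_k=W_{k,\alpha}/\delta$. Let $f_k$ be the subspace of dimension $k+s$ given by Lemma 4 for $w_k$, and apply Lemma 2 to $f_1,\dots,f_D$. By the monotonicity of the weights and Lemma 4(b),
$$
\int\frac{w_d}{r_d}\,\rho(x,h_d)^2dP\le\sum_{k\ge d}\int\frac{w_k}{r_k}\,\rho(x,f_k)^2dP\le\frac{Dm}\delta .
$$
By Lemma 4(a) and (c), $\int w_d\,dP\ge\theta$, and the set $\{w_d\ge\delta\theta/2\}$ has probability at least $1-\beta_d$. Using its indicator as the trimming function gives $W_{\beta_d}(h_d)\le2Dm\,r_d/(\delta^2\theta)$. □

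**Proof of Theorem 4:** Write $d=(J-1)m+q$ with $J\ge1$ and $0\le q<m$. If $q=0$, then $L<J$. Theorem 1 with $d_j=d+(j-1)m$ gives the result, with $k=D=2d$, $\alpha_0=1/J$ and any $\bar L>1+k/m$. We now assume $q\ge1$ and proceed in three steps.

*1. Construction.* Choose $\gamma\in(0,q/m)$ with $L<J+\gamma$. Put $m^*=m-q$ and $p_1=d+Jm$. Since $(1-\gamma)/m^*>1/m$, we can choose $J^*\ge2$ and $\bar L$ such that
$$
1+k/m<\bar L<J^*(1-\gamma),\qquad\text{where }k=p_1+(J^*-1)m^*.
$$
Put $d_j=d+(j-1)m$ for $j\le J$. Put $d_j^*=(J^*+j-2)m^*$ and $k_j=p_1+d_j^*$ for $j\le J^*$, so that $k_1=k$. Let $D=k_{J^*}$ and $\alpha_0=1/(J+J^*+1)$.

For $p\ge D+m$, write $\mathbb R^p=\mathbb R^{p_1}\times\mathbb R^{p_2}\times\mathbb R^q$, and note that $p_2\ge d^*_{J^*}+m^*$. Let $\Gamma,U_j,R_j$ be the matrices of Section 3 in $\mathbb R^{p_1}$, for the parameters $m,J,d_j$. Let $\Gamma^*,U_j^*,R_j^*$ be those in $\mathbb R^{p_2}$, for $m^*,J^*,d_j^*$ and the same $t$. Let $B=(e_{d-q+1},\dots,e_d)$, a $p_1\times q$ matrix. Its coordinates are not used by any $A_j$ or $B_j$, so
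$$
R_jB=0,\qquad B'R_j=0,\qquad B'U_j=0. \tag{A.6}
$$
Choose $0<\varepsilon\le t^{2J}$ such that $\varepsilon^2\operatorname{tr}(\Gamma^*+U_j^*U_j^{*\prime})\le t^{2J}$ for all $j$, and set
$$
\Gamma_0=\operatorname{diag}(\Gamma,\ \varepsilon^2\Gamma^*,\ \varepsilon^2t^{2J^*}I_q).
$$
Let $P$ be the mixture of the distributions $N(0,\Gamma_0+VV')$, where $V$ runs through
$$
V_j=\begin{pmatrix}U_j\\0\\0\end{pmatrix}\ (1\le j\le J),\qquad V_j^*=\begin{pmatrix}0\\\varepsilon U_j^*\\0\end{pmatrix}\ (1\le j\le J^*),\qquad V_0=\begin{pmatrix}t^{-J}B\\0\\I_q\end{pmatrix}.
$$
Each $V_j$ with $j\geq1$ has weight $\alpha$, each $V_j^*$ has weight $(1-\gamma)\alpha$, and $V_0$ has weight $\gamma\alpha$. The remaining weight goes to $N(0,\Gamma_0)$.

*2. The optimal values.* By (A.6), the map $(x_1,x_2,x_3)\mapsto(R_jx_1,\,x_2,\,x_3-t^JB'x_1)$ is idempotent, has a kernel of dimension $d_j$, and annihilates $V_i$ for $0\le i\le J$, $i\ne j$. We apply Lemma 1(b) to it, omitting the component of $V_j$.

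The map $(x_1,x_2,x_3)\mapsto(0,R_j^*x_2,x_3)$ is idempotent, has a kernel of dimension $k_j$, and annihilates every $V$ except $V_0$ and $V_j^*$. These two components have total weight $\alpha$, and we omit them. The two applications give
$$
W_{d_j,\alpha}\le(p_1+1+2q)\,t^{2j}\le2p\,t^{2j},\qquad W_{k_j,\alpha}\le p\,\varepsilon^2t^{2j}. \tag{A.7}
$$

*3. The contradiction.* Suppose that a family as in the statement is attainable, and let $(h_i)$ be a chain satisfying (1) at $P$. By (A.7) and Lemma 1(a) with $b=1$, there is a $C'$, independent of $t$, such that unit normals to $h_{d_j}$ satisfy $u'\Gamma_0u\le C't^{2j}$, and unit normals to $h_{k_j}$ satisfy $u'\Gamma_0u\le C'\varepsilon^2t^{2j}$. Take $t$ so small that $C't^2<1/64$.

For each $j\le J$, the subspace $h_{d_j}$ has a unit normal $u$ supported on the first $d_j+m$ coordinates. By Lemma 3(b), $\|V_j'u\|\ge1/2$, and $u$ is normal to $h_d$. Suppose that some unit normal to $h_d$ had $\|V_0'u\|\ge1/4$. Then Lemma 1(a), with $b=(J+\gamma)\alpha>\beta_d$, would bound $W_{\beta_d}(h_d)$ away from zero, contradicting (1) and (A.7) for small $t$. Hence
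$$
\|V_0'u\|<1/4\qquad\text{for every unit normal $u$ to }h_d. \tag{A.8}
$$

Now fix $j\le J^*$. The vectors $(u_1,u_2,u_3)$ with $u_2$ supported on its first $d_j^*+m^*$ coordinates form a space of dimension $k_j+m$. This space contains a unit normal $u$ to $h_{k_j}$, and $u'\Gamma_0u<\varepsilon^2t^{2j-2}/64$. The smallest diagonal entry of $\Gamma$ is $t^{2J}$, so $\|u_1\|\le\varepsilon t^{-J}/8\le t^J/8$. By (A.8),
$$
\|u_3\|\le\|V_0'u\|+t^{-J}\|u_1\|\le3/8 .
$$
Thus $\|u_2\|\ge1/2$, and $u_2'\Gamma^*u_2<t^{2j-2}\|u_2\|^2/16$. Lemma 3(b) gives $\|V_j^{*\prime}u\|\ge\varepsilon/4$.

These $J^*$ vectors are all normal to $h_k$. Lemma 1(a), with $b=J^*(1-\gamma)\alpha>\beta_k$, gives $W_{\beta_k}(h_k)\ge c\,\varepsilon^2$, with $c>0$ independent of $t$. But (1) and (A.7) give $W_{\beta_k}(h_k)\le Cp\,\varepsilon^2t^2$. This is impossible for small $t$. □

**Proof of Theorem 5:** Let $a=\min\{\alpha/m,1/p\}$, so that $pa>\beta$. For $0<t<1$, let
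$$
X\sim(1-pa)N(0,t^2I)+a\sum_{j=1}^pN(0,t^2I+e_je_j').
$$
This distribution is invariant under permutations and sign changes of the coordinates. By equivariance, $S(X)$ is a positive multiple of $I$.

Let $v=p^{-1/2}(1,\dots,1)'$, let $E$ be the span of $e_1,\dots,e_m$, and let $H$ be a linear subspace of dimension $d+m$ containing $E$ and $v$. Let $A$ be the symmetric matrix with eigenvalue $2$ on $H\cap v^\perp$, eigenvalue $1$ on $v$, and eigenvalue $t$ on $H^\perp$. We take $P$ to be the distribution of $AX$.

Since $S(AX)$ is proportional to $A^2$, its $d+s$ leading eigenvectors span $H\cap v^\perp$. The vector $v$ is normal to every translate $h$ of this space. The variable $v'AX=v'X$ has variance at least $1/p$ in each of the $p$ groups. Lemma 1(a) gives $W_\beta(h)\ge(pa-\beta)^3/(8p)$.

On the other hand, $R=A(\mathrm{Pr}_E+\mathrm{Pr}_{H^\perp})A^{-1}$ is idempotent, has a kernel of dimension $d$, and satisfies $\|RAx\|^2\le4\|\mathrm{Pr}_E(x)\|^2+t^2\|x\|^2$. The first $m$ groups have total mass at most $\alpha$. Omitting them in Lemma 1(b),
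$$
W_{d,\alpha}\le4mt^2+t^2(pt^2+1).
$$
It remains to let $t\to0$. □

**Proof of Theorem 6:** The condition $\theta>0$ means $\nu>1$. Put $w=\theta u_\nu$, $r=0$ and $Q(x)=(x-\mu_\nu)'S_\nu^{-1}(x-\mu_\nu)$. By (6), $\omega=\theta$, $\mu=\mu_\nu$ and $M=\theta S_\nu$, so $\ell=(1+Q)/\theta$. Since $\theta+a=a\nu$ and $1/a=\nu+p$,
$$
\frac1{1+a\ell}=\frac{\theta}{a(\nu+Q)}=w .
$$
Thus $w$ solves (5), and Lemma 4 applies to every $d$, with $q=p$ and $f=h_d$. By part (a), the set $\{w\ge\delta\theta/2\}$ has probability at least $1-(1+\delta)ap=1-\beta$. By part (b), the integral of $\rho(x,h_d)^2$ over this set is at most $2mW_{d,\alpha}/(\delta^3\theta)$. □
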